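\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\operatorname{co}}

\begin{document}

\begin{center}
\Large\bf On estimation of biconvex and multiconvex sets\\ in any dimension
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A subset of $\R^d=\R^{d_1}\times\dots\times\R^{d_k}$ is multiconvex if it is convex in each of the $k$ blocks of variables when the others are fixed. We determine the metric entropy of these sets and the optimal rate at which they can be estimated, with no assumption of smoothness, thickness or connectedness. For the distance in measure, the entropy has exact order $\eps^{-(d+k-2)/2}$, multiplied by $\log(1/\eps)$ when all blocks are one-dimensional. In every case the minimax rate for estimating the set from $n$ random points is $n^{-2/(d+k)}$, whether or not the axes are known. For biconvex sets in $\R^p\times\R^q$ we also show that the ordinary biconvex hull, which is trivial for a random sample, becomes an optimal estimator once a data-driven seed is added to the sample (up to a logarithmic factor if $p=q$). With high probability this hull lies inside the unknown set, and a subset of it with the same accuracy can be computed in polynomial time.
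\end{abstract}

\section{Introduction}

Write the points of $\R^d$, $d\ge2$, as $z=(x_1,\dots,x_k)$, where $x_i\in\R^{d_i}$ and $d_1+\dots+d_k=d$. A set $S\subset\R^d$ is called \textbf{multiconvex} if every section obtained by fixing all blocks but one is convex. For $k=1$ this is ordinary convexity, and for $k=d$ it is the \textit{rectilinear convexity} of computational geometry; see \citet{ott84}. For $k=2$ the set is called \textbf{biconvex}. This is the notion studied by \citet{aum86} and used in optimization; see \citet{gor07}. In those applications both blocks are usually multidimensional.

\subsection{Background in set estimation}

We observe $n$ independent random points with support $S$ and wish to recover $S$. The error is the volume of the symmetric difference. For convex sets the problem is well understood. Their metric entropy has order $\eps^{-(d-1)/2}$ \citep{dud74,bro76}, the minimax rate is $n^{-2/(d+1)}$, and the convex hull of the sample attains it; see \citet{mam95} and \citet{bru17}. For sets with a monotone boundary, which are rectilinearly convex, the rate is $n^{-1/d}$ \citep{kor95}.

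\citet{cho20} posed the problem for biconvex sets in $\R\times\R$. They pointed out that the sample is almost surely biconvex, so that it equals its own hull. They then showed that a regular biconvex set is an intersection of complements of quadrants, and estimated it by removing the quadrants which contain no data. Under conditions of connectedness, standardness and finite boundary length, this gives the rate $(\log n/n)^{1/2}$ for known axes. For unknown axes they proved consistency.

The description by quadrants fails already in $\R\times\R^2$ (see Section \ref{sec:examples}), so other tools are needed in higher dimension. One can count the traces of the sets on a grid, line by line; see \citet{har20} and \citet{hol26} for arguments of this kind. This bounds the entropy by $C\eps^{-(d-1)}\log(1/\eps)$. One can also slice the set and apply Bronshtein's theorem in the largest block. Neither method uses the full convexity of more than one block. In $\R^p\times\R^p$ they give the exponents $2p-1$ and $(3p-1)/2$. We will see that the true exponent is $p$.

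\subsection{Plan and main results}

Section \ref{sec:notation} collects notation and standard facts.

In Section \ref{sec:entropy} we prove the analogue of the Dudley--Bronshtein theorem for multiconvex sets (Theorem \ref{th:entropy}). The entropy has order $\eps^{-(d+k-2)/2}$ if $k<d$, and $\eps^{-(d-1)}\log(1/\eps)$ if $k=d$. The main case is that of two or more multidimensional blocks, where to our knowledge even the exponent was unknown. The proof rests on an inequality for mixtures of convex sets which can be applied to one block after another.

In Section \ref{sec:estimation} we show that the minimax rate is exactly $n^{-2/(d+k)}$ (Theorem \ref{th:minimax}). Thus, for given $d$, only the number of blocks matters, and not their sizes. We then return to the problem of the hull. For $k=2$, the biconvex hull of the sample together with a crude seed attains the optimal rate, up to a logarithm when the two blocks have equal dimension, and it has a polynomial-time version (Theorem \ref{th:hull}). The same rates hold for unknown axes (Theorem \ref{th:axes}).

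Section \ref{sec:examples} contains examples and the questions we leave open.

\section{Notation and auxiliary facts}\label{sec:notation}

Let $I=[-1/2,1/2]$. Lebesgue measure, in any dimension, is denoted by $\mu$, and $d_\mu(A,A')=\mu(A\triangle A')$. We write $B(x,r)$ for the closed ball, $B(A,r)$ for the $r$-parallel set and $\co(A)$ for the convex hull. If $E$ is a parallelepiped, $E^{(t)}$ is the dilation of its closure by the factor $t$ about its centre. Convex sets need not be closed. The letters $c,C$ denote positive constants which may change from line to line. They depend only on the dimensions and, in Section \ref{sec:estimation}, on the density bounds $a,b$. The notation $u\asymp v$ means $cv\le u\le Cv$.

\begin{definition}
Given $d_1,\dots,d_k$, let $\M$ be the class of multiconvex Borel subsets of $I^d$. Let $\M^*$ be the class of sets $OS$, where $O$ is an orthogonal map, $S\in\M$ and $S\subset B(0,1/2)$. For a class $\mathcal C$, let $\mathcal N(\eps,\mathcal C)$ be the least cardinality of an $\eps$-net of $\mathcal C$ for $d_\mu$.
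\end{definition}

\noindent\textit{Convex sets}

We use the following facts in $\R^p$.

\begin{itemize}
\item[(F1)] If $K\subset I^p$ is convex and $r\le2\sqrt p$, then $\mu(B(\partial K,r))\le Cr$.

\item[(F2)] \citep{bro76} Let $p\ge2$ and $0<\eta\le1$. Any family of non-empty compact convex subsets of $B(0,R)$ contains an $\eta$-net, for the Hausdorff distance, with at most $\exp(C_R\eta^{-(p-1)/2})$ elements. Consequently there is a list of at most $\exp(C\eta^{-(p-1)/2})$ sets such that every convex $K\subset I^p$ lies in a listed set $K^+$ with $\mu(K^+\setminus K)\le\eta$.

\item[(F3)] By John's theorem, a bounded convex set of positive volume has an affine image lying between $B(0,1)$ and $B(0,2p)$. Also, a convex set of volume $v$ which contains $B(0,1)$ lies in $B(0,Cv)$.

\item[(F4)] There are $c_0,C_0>0$ such that, for every positive integer $L$, a convex $K\subset I^p$ with $\mu(K)\ge C_0/L$ contains a parallelepiped $E$ with vertices in $L^{-1}\Z^p$ and $\mu(E)\ge c_0\mu(K)$.
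\end{itemize}

To obtain (F4), use (F3) to find in $K$ a rectangular box of volume at least $c\mu(K)$. All its sides have length at least $c\mu(K)$. Shrink it by one half about its centre, and round one vertex and the $p$ edge vectors to the lattice.

\medskip
\noindent\textit{Rounding}

Partition $I$ into $\ell$ intervals of equal length. Given $J\subset\{1,\dots,d\}$ and $u\in(0,1/\ell)^J$, let $\pi_u:I^d\to I^d$ replace each coordinate $z_j$, $j\in J$, by $u_j$ plus the left endpoint of its interval.

\begin{lemma}\label{lem:round}
Let $S\in\M$, and let $Z$ and $U$ be independent and uniform on $I^d$ and $(0,1/\ell)^J$. Then $\PP\{\one_S(Z)\ne\one_S(\pi_UZ)\}\le2d/\ell$. In particular, $d_\mu(S,\pi_u^{-1}S)\le2d/\ell$ for some $u$.
\end{lemma}

\begin{proof}
Change the coordinates one at a time. Every intermediate point is uniform on $I^d$. A line parallel to an axis meets $S$ in a convex set, so along that line $\one_S$ is constant on all but at most two of the $\ell$ intervals. Each change therefore alters $\one_S$ with probability at most $2/\ell$.
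\end{proof}

The $\ell^d$ cubes of the partition form $\ell^{d-1}$ rows parallel to the first axis. Let $\mathcal R_\ell$ consist of the unions of cubes which, in each row, use a (possibly empty) run of consecutive cubes. Taking $J=\{1,\dots,d\}$ shows that
\begin{equation}\label{eq:rows}
\mathcal R_\ell\text{ is a $(2d/\ell)$-net of }\M,\qquad \#\mathcal R_\ell\le(\ell+1)^{2\ell^{d-1}}.
\end{equation}
If $A\in\mathcal R_\ell$ and $O$ is orthogonal with $\|O-\mathrm{Id}\|=\theta$, then $A\triangle OA$ lies within distance $C\theta$ of the $d(\ell+1)$ grid hyperplanes, and so has measure at most $C\ell\theta$. The choice $\ell=\lceil\theta^{-1/2}\rceil$ gives
\begin{equation}\label{eq:rot}
d_\mu(S,OS)\le C\|O-\mathrm{Id}\|^{1/2}\qquad\text{for all }S\in\M.
\end{equation}

\section{The metric entropy of multiconvex sets}\label{sec:entropy}

We will show that a multiconvex set is determined, up to measure $C\eps$, by its trace on a random product grid with about $\eps^{-(d+k)/2}$ points. We will also show that this trace carries only $O(\eps)$ bits per point. Both facts follow from one inequality for a single block.

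\subsection{A sampling inequality for mixtures of convex sets}

In this subsection $p\ge2$ and $\alpha=(p-1)/2$. For convex sets $K_1,\dots,K_m\subset I^p$ put
$$D(K_1,\dots,K_m)=\bigcup_iK_i\setminus\bigcap_iK_i.$$

\begin{lemma}\label{lem:inner}
Let $m\ge2$ and $0<\delta\le1/2$. There is a family $\mathcal L_{m,\delta}$ of subsets of $I^p$, each of measure at least $\delta/2$, such that
$$\log\#\mathcal L_{m,\delta}\le C(m\delta^{-\alpha}+m^{1+\alpha})$$
and every $D=D(K_1,\dots,K_m)$ with $\delta<\mu(D)\le2\delta$ contains a member of $\mathcal L_{m,\delta}$.
\end{lemma}

\begin{proof}
Fix a parallelepiped $E$ and $0<\eta\le1$, and take the centre of $E$ as origin. There is a list of at most $\exp(C\eta^{-\alpha})$ pairs $(K^-,K^+)$ such that every convex $K\supset E$ with $\mu(K)\le3\mu(E)/c_0$ satisfies, for some listed pair,
\begin{equation}\label{eq:sandwich}
(1+\eta)^{-2}K\subset K^-\subset K\subset K^+\subset(1+\eta)^2K.
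\end{equation}
Indeed, after a linear map, $E=[-1,1]^p$. By (F3) all these sets $K$ then lie between $B(0,1)$ and $B(0,C)$. Choose an $\eta/2$-net among their closures by (F2). If $K'$ is the element nearest to $\overline K$, then $K\subset(1+\eta)K'$ and $K'\subset(1+\eta)K$, so we can take $K^\pm=(1+\eta)^{\pm1}K'$.

Now let $D$ be as in the statement, and write $K_0=\bigcap_iK_i$ and $U=\bigcup_iK_i$.

\textit{Case 1: $\mu(K_0)\ge\delta$.} By (F4) there is a parallelepiped $E\subset K_0$ with $\mu(E)\ge c_0\mu(K_0)$, chosen among $(C/\delta)^C$ possibilities. Since $\mu(K_i)\le\mu(U)\le3\mu(K_0)$, we can apply \eqref{eq:sandwich} to all the $K_i$ with this same $E$. The set $L=\bigcup_iK_i^-\setminus\bigcap_iK_i^+$ lies in $D$. Because all the dilations have the same centre,
$$\mu(L)\ge(1+\eta)^{-2p}\mu(U)-(1+\eta)^{2p}\mu(K_0)\ge\mu(D)-C\eta.$$
With $\eta=c\delta$ we get $\mu(L)\ge\delta/2$, and there are at most $\exp(Cm\delta^{-\alpha})$ possible sets $L$.

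\textit{Case 2: $\mu(K_0)<\delta$.} Now $\mu(K_i)\le3\delta$ for all $i$. If $\mu(K_i)\le\delta/(4m)$, put $K_i^-=\emptyset$. Otherwise choose $E_i\subset K_i$ by (F4), among $(Cm/\delta)^C$ possibilities, and apply \eqref{eq:sandwich} with $\eta=c/m$. In both cases $\mu(K_i\setminus K_i^-)\le\delta/(4m)$. By (F2), choose $K_0^+\supset K_0$ with $\mu(K_0^+\setminus K_0)\le\delta/4$. Then $L=\bigcup_iK_i^-\setminus K_0^+$ lies in $D$, and $\mu(L)\ge\delta/2$. The logarithm of the number of possible sets $L$ is at most
$$C\big(m^{1+\alpha}+m\log(m/\delta)+\delta^{-\alpha}\big).$$
Since $\log(m/\delta)\le C(m^\alpha+\delta^{-\alpha})$, the lemma follows.
\end{proof}

Let $h(t)=-t\log t-(1-t)\log(1-t)$, with $h(0)=h(1)=0$. A \textit{mixture} of sets is a finite convex combination of their indicator functions.

\begin{proposition}\label{prop:sampling}
There is a constant $C_1$ with the following property. Let $0<\eps\le1/2$, and let $\nu$ be the empirical measure of $N=\lceil C_1\eps^{-(p+1)/2}\rceil$ independent uniform points of $I^p$. On an event of probability at least $1/2$, every mixture $g$ of convex subsets of $I^p$ satisfies
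\begin{equation}\label{eq:sampling}
\int h(g)\,d\mu\le8\int h(g)\,d\nu+C\eps.
\end{equation}
\end{proposition}

\begin{proof}
Put $\eps_m=\eps m^{1/(1+\alpha)}+(m\eps)^{1+\alpha}$. If $\delta\ge\eps_m$, then $N\delta\ge C_1m\delta^{-\alpha}$ and $N\delta\ge C_1m^{1+\alpha}$. For $L\in\mathcal L_{m,\delta}$, Chernoff's bound gives $\PP\{\nu(L)<\delta/4\}\le e^{-N\delta/16}$. Sum this over all $m\ge2$, all $\delta=2^{-j}\ge\eps_m$ with $j\ge1$, and all $L\in\mathcal L_{m,\delta}$. The sum is at most
$$\sum_{m\ge2}\sum_{j\ge1}\exp\big\{-(C_1/32-C)(m2^{j\alpha}+m^{1+\alpha})\big\},$$
which is less than $1/2$ if $C_1$ is large. By Lemma \ref{lem:inner}, with probability at least $1/2$ we therefore have
\begin{equation}\label{eq:D}
\mu(D)\le8\nu(D)+2\eps_m\qquad\text{for all $m\ge2$ and all }D=D(K_1,\dots,K_m).
\end{equation}

Fix $\nu$ satisfying \eqref{eq:D}. Given $g$, draw $K_1,\dots,K_m$ independently according to its weights. A point $x$ belongs to $D$ with probability $g_m(x):=1-g(x)^m-(1-g(x))^m$. Averaging \eqref{eq:D} gives $\int g_m\,d\mu\le8\int g_m\,d\nu+2\eps_m$. The identity $\sum_{m\ge2}t^m/(m(m-1))=t+(1-t)\log(1-t)$ shows that
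$$h(g)=\sum_{m\ge2}\frac{g_m}{m(m-1)}.$$
The terms with $m>1/\eps$ contribute at most $2\eps$ to $\int h(g)\,d\mu$. For the other terms, since $\alpha>0$,
$$\sum_{2\le m\le1/\eps}\frac{\eps_m}{m(m-1)}\le2\eps\sum_{m\ge2}m^{\frac1{1+\alpha}-2}+2\eps^{1+\alpha}\sum_{m\le1/\eps}m^{\alpha-1}\le C\eps.$$
This proves \eqref{eq:sampling}.
\end{proof}

\subsection{The order of the entropy}

\begin{theorem}\label{th:entropy}
Let $\mathcal C$ be $\M$ or $\M^*$. For all sufficiently small $\eps$,
$$\log\mathcal N(\eps,\mathcal C)\asymp
\begin{cases}\eps^{-(d+k-2)/2}&\text{if }k<d,\\ \eps^{-(d-1)}\log(1/\eps)&\text{if }k=d.\end{cases}$$
\end{theorem}

In Step 1 below we choose a random member of a packing and predict it from its values at sampled points. This device is due to \citet{hau95}, who used conditional variances where we use Shannon entropy.

\begin{proof}
Put $s=(d+k-2)/2>0$. By \eqref{eq:rot}, a net of $\M^*$ is obtained from a net of $\M$ and a $c\eps^2$-net of the orthogonal group. This adds only $C\log(1/\eps)$ to the entropy, so it suffices to prove the upper bounds for $\M$. The sets used for the lower bounds will belong to $\M\cap\M^*$.

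\smallskip
\textit{Step 1. Upper bound when all $d_i\ge2$.} In each cube $I^{d_i}$ draw a sample as in Proposition \ref{prop:sampling} with $\eps=2^{-j}$, independently for $i=1,\dots,k$. Their product is a random grid with $N_j\le C2^{j(s+1)}$ points, each uniform on $I^d$. Call it a \textit{good grid of level $j$} if the event of the proposition occurs in all blocks. This has probability at least $2^{-k}$.

Let $g$ be a mixture of sets of $\M$. As a function of any one block, $g$ is a mixture of convex sets. For a good grid we can therefore apply \eqref{eq:sampling} to the blocks in turn. By Fubini's theorem,
$$\int h(g)\,d\mu\le8^k\int h(g)\,d(\nu_1\otimes\dots\otimes\nu_k)+C_22^{-j}.$$
In particular,
\begin{equation}\label{eq:grid}
\int h(g)\,d\mu\le C_22^{-j}\quad\text{if $g$ takes only the values $0$ and $1$ on the grid.}
\end{equation}
Taking $g=(\one_S+\one_{S'})/2$, we see that two sets of $\M$ with the same trace on the grid satisfy $d_\mu(S,S')\le2C_22^{-j}$.

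Fix $J\ge1$. Let $\mathcal S\subset\M$ be a finite family with pairwise distances greater than $2C_22^{-J}$, and let $\Sigma$ be uniformly distributed on $\mathcal S$. We will choose deterministic good grids $G_j$ of levels $j=1,\dots,J$. Let $W_j$ denote the trace of $\Sigma$ on $G_j$, and let $H$ denote Shannon entropy.

Take any good $G_1$, so that $H(W_1)\le C$. Suppose that $G_j$ has been chosen. For each value $w$ of $W_j$, the function $g_w(z)=\PP\{z\in\Sigma\mid W_j=w\}$ is a mixture of sets of $\M$ which equals $0$ or $1$ on $G_j$. By \eqref{eq:grid}, the function
$$\varphi_j(z):=H(\one_\Sigma(z)\mid W_j)=\E\,h(g_{W_j}(z))$$
has integral at most $C_22^{-j}$. The sum of $\varphi_j$ over a random grid of level $j+1$ thus has mean at most $C_22^{-j}N_{j+1}$. Hence there is a good grid $G_{j+1}$ on which this sum is at most $2^kC_22^{-j}N_{j+1}$. By the chain rule and subadditivity,
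$$H(W_{j+1})\le H(W_j)+\sum_{z\in G_{j+1}}\varphi_j(z)\le H(W_j)+C2^{js}.$$
Distinct members of $\mathcal S$ have distinct traces on $G_J$. Therefore $\log\#\mathcal S=H(W_J)\le C2^{Js}$. A maximal separated family is a net, so $\log\mathcal N(\eps,\M)\le C\eps^{-s}$.

\smallskip
\textit{Step 2. Upper bound in the other cases.} If $k=d$, use \eqref{eq:rows}. Otherwise let $r<k$ be the number of one-dimensional blocks. Apply Lemma \ref{lem:round} to these $r$ coordinates, with $\ell=\lceil4d/\eps\rceil$. The set $\pi_u^{-1}S$ is a union of $\ell^r$ cylinders. Their bases are sections of $S$, and are multiconvex in the remaining $k-r$ blocks. Approximating each base within $\eps/2$ by Step 1, we get
$$\log\mathcal N(\eps,\M)\le C\ell^r\eps^{-((d-r)+(k-r)-2)/2}\le C\eps^{-s}.$$

\smallskip
\textit{Step 3. The lower bound $c\eps^{-s}$.} Let $L\ge4k$ be an integer and $\tau=1/(2L)$. Define
$$S_0=\bigcup B(0,j_1\tau)\times\dots\times B(0,j_k\tau),$$
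where the union is over positive integers with $j_1+\dots+j_k=L$. The non-empty sections of $S_0$ are balls. So $S_0$ is multiconvex, and it lies in $B(0,1/2)$.

The number of these $k$-tuples with all $j_i\ge L/(2k)$ is of order $\tau^{-(k-1)}$. Fix one of them. In the $i$-th ball choose pairwise disjoint caps, in number of order $\tau^{-(d_i-1)/2}$, cut off by half-spaces
$$H_i=\{x_i:\langle x_i,e\rangle>(j_i-\tfrac12)\tau\},\qquad\|e\|=1.$$
Each cap has volume of order $\tau^{(d_i+1)/2}$ and lies in the shell $(j_i-1)\tau<\|x_i\|\le j_i\tau$. Call a product of $k$ such caps a \textit{cell}. Letting the tuple vary, we obtain $M$ pairwise disjoint cells $Q$, with
\begin{equation}\label{eq:cells}
M\asymp\tau^{-(k-1)-(d-k)/2}=\tau^{-s},\qquad\mu(Q)\asymp\tau^{s+1}.
\end{equation}

Each cell equals $S_0\cap(H_1\times\dots\times H_k)$. Indeed, if the product of balls with indices $j_i'$ meets $H_1\times\dots\times H_k$, then $j_i'\ge j_i$ for all $i$, and equality of the sums forces $j_i'=j_i$. The complement of a product of half-spaces is multiconvex, and multiconvexity is preserved by intersections. Hence, for every $\omega\in\{0,1\}^M$, the set $S_\omega$ obtained by deleting from $S_0$ the cells with $\omega_Q=1$ belongs to $\M\cap\M^*$.

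By the Varshamov--Gilbert lemma \citep[Lemma 2.9]{tsy09}, there are $2^{M/8}$ vectors $\omega$ which differ pairwise in at least $M/8$ places. By \eqref{eq:cells} the corresponding sets are $c\tau$-separated. Take $\tau$ of the order of a large multiple of $\eps$.

\smallskip
\textit{Step 4. The logarithm when $k=d$.} Divide the axis-parallel cube inscribed in $B(0,1/2)$ into $\ell^d$ equal cubes, and let $M=\lfloor\ell^{d-1}/(2d)\rfloor$. A \textit{pattern} is a set of $M$ cubes, no two of which lie in a common row in any coordinate direction. The union of the cubes $Q^{(1/2)}$ over a pattern is multiconvex.

Choose the cubes of a pattern one by one. Each choice excludes at most $d\ell$ cubes, so there are always at least $\ell^d/2$ options. Thus there are at least $(\ell^d/2)^M/M!\ge\ell^M$ patterns. The number of those sharing more than $M/2$ cubes with a given one is at most
$$2^M\sum_{i\le M/2}\binom{\ell^d}{i}\le2^M(2e\ell^d/M)^{M/2}\le(C\ell)^{M/2}.$$
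A greedy selection gives $(\ell/C)^{M/2}$ sets at mutual distance at least $cM\ell^{-d}\ge c/\ell$. Take $\ell$ of the order of a small multiple of $1/\eps$.
\end{proof}

\begin{remark}\label{rem:regular}
The sets $S_\omega$ of Step 3 are compact, and $tS_\omega\subset\operatorname{int}(S_\omega)$ for $0\le t<1$. They are therefore star-shaped topological balls. All of them contain the set $\{\sum_i\|x_i\|<1/4\}$, whose volume we denote by $v_0$.
\end{remark}

\section{Statistical estimation of multiconvex sets}\label{sec:estimation}

Fix known constants $0<a\le1\le b$. For a class $\mathcal C$, let $\mathcal P_{a,b}(\mathcal C)$ be the set of pairs $(S,f)$, where $S\in\mathcal C$ and $f$ is a probability density with
$$a\one_S\le f\le b\one_S.$$
For $\mathcal C=\M$ or $\M^*$ this includes the uniform distribution on any $S\in\mathcal C$ with $\mu(S)\ge1/b$. We observe independent points $Z_1,\dots,Z_n$ with density $f$. Their common law is $P$ and their empirical measure is $P_n$. Throughout, $n$ is larger than a constant depending on $d,a,b$.

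\subsection{The minimax rate}

We use the excess mass criterion; see \citet{pol95}.

\begin{lemma}\label{lem:select}
Let $\mathcal A$ be a finite family of bounded Borel sets, and let $\hat A$ maximize $P_n(A)-\frac a4\mu(A)$ over $\mathcal A$. For $A_0\in\mathcal A$, let $\mathcal B$ be the family of distinct sets of the form $A_0\setminus A$, $A\in\mathcal A$, and put $\zeta=\sum_{B\in\mathcal B}e^{-an\mu(B)/8}\le\#\mathcal A$. Then
$$\E\,d_\mu(\hat A,S)\le C\Big(d_\mu(A_0,S)+\frac{\log\zeta}n\Big).$$
\end{lemma}

\begin{proof}
Put $\Delta=d_\mu(A_0,S)$ and $\xi=\max_{B\in\mathcal B}\{\frac12P(B)-P_n(B)-\frac a8\mu(B)\}$. We have $\E e^{-nP_n(B)}\le e^{-nP(B)/2}$, so $\E e^{n\xi}\le\zeta$ and $\E\xi\le n^{-1}\log\zeta$.

Let $B=A_0\setminus\hat A$. By the definition of $\hat A$,
$$\tfrac a4\mu(\hat A\setminus A_0)+P_n(B)-\tfrac a4\mu(B)\le P_n(A_0^c).$$
Since $P(B)\ge a(\mu(B)-\Delta)$, we also have $P_n(B)\ge\frac{3a}8\mu(B)-\frac a2\Delta-\xi$. Hence
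$$\tfrac a8d_\mu(\hat A,A_0)\le P_n(A_0^c)+\tfrac a2\Delta+\xi.$$
Take expectations and use $P(A_0^c)\le b\Delta$.
\end{proof}

\begin{theorem}\label{th:minimax}
There is an estimator $\tilde S_n$ with $\E\,d_\mu(\tilde S_n,S)\le Cn^{-2/(d+k)}$ for all $(S,f)\in\mathcal P_{a,b}(\M)$. If $b\ge1/v_0$, then
$$\inf_{\tilde S_n}\ \sup_{(S,f)\in\mathcal P_{a,b}(\M)}\E\,d_\mu(\tilde S_n,S)\asymp n^{-2/(d+k)}.$$
The lower bound holds already for uniform distributions on the sets of Remark \ref{rem:regular}.
\end{theorem}

\begin{proof}
If $k<d$, apply Lemma \ref{lem:select} to a minimal $\eps$-net of $\M$, with $\eps=n^{-2/(d+k)}$. By Theorem \ref{th:entropy}, $\log\zeta\le C\eps^{-(d+k-2)/2}=Cn\eps$.

If $k=d$, take $\mathcal A=\mathcal R_\ell$ with $\ell=\lfloor n^{1/d}\rfloor$, and choose $A_0$ by \eqref{eq:rows}. In each row, $A_0\setminus A$ consists of the first $i$ and the last $i'$ cubes of the run of $A_0$, for some $i,i'\ge0$. Each cube has volume at least $1/n$. So
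$$\zeta\le\Big(\sum_{i\ge0}e^{-ai/8}\Big)^{2\ell^{d-1}},$$
and the risk is at most $C(1/\ell+\ell^{d-1}/n)\le Cn^{-1/d}$.

For the lower bound we use Assouad's method \citep[Section 2.7]{tsy09} with the sets $S_\omega$ and $L=\lceil4kn^{2/(d+k)}\rceil$. By \eqref{eq:cells}, every cell has volume of order $1/n$. Suppose that $S_{\omega'}=S_\omega\setminus Q$. The minimum of the two joint densities of the sample has integral
$$\big(\mu(S_{\omega'})/\mu(S_\omega)\big)^n\ge(1+\mu(Q)/v_0)^{-n}\ge c.$$
For any estimate, the errors made inside $Q$ under $\omega$ and under $\omega'$ add up to $\mu(Q)$. Averaging over $\omega$ and summing over the cells, the mean risk is at least $c\sum_Q\mu(Q)\ge c\tau\ge cn^{-2/(d+k)}$.
\end{proof}

Note that for $k=d$ the logarithm in the entropy does not appear in the risk.

\subsection{The seeded biconvex hull}

The estimator above searches a family of exponential size. We now take $k=2$ and construct a hull estimator. Write $\R^d=\R^p\times\R^q$ with $p\le q$, and $Z_i=(X_i,Y_i)$. The sections of a set $T$ are its \textit{columns} $T_x=\{y:(x,y)\in T\}$ and its \textit{rows} $T^y=\{x:(x,y)\in T\}$.

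Put
$$m=\lceil5\cdot3^ddb/a\rceil,\qquad\ell=\Big\lfloor\Big(\frac n{C_3\log n}\Big)^{1/(p+1)}\Big\rfloor,\qquad n_1=\lceil n/2\rceil,$$
where $C_3=C_3(d,a,b)$ is a large constant. Partition $I^p$ into $\ell^p$ equal cubes $Q$. A \textit{box} is a set $Q^{(3)}\times E$, where $E\subset I^q$ is a parallelepiped with vertices in $n^{-1}\Z^q$ and $\mu(E)\ge c_0/\ell$. Dividing every edge into $m$ equal parts splits a box into $m^d$ \textit{pieces}. The box is \textit{accepted} if $P_{n_1}(B)\ge a\mu(B)/2$ for each of its pieces $B$.

\begin{definition}
For each $Q$ which has an accepted box, let $Q^{(3)}\times E_Q$ be such a box of largest volume. The \textbf{seed} is $T^0=\bigcup_QQ\times E_Q^{(1/3)}$. The \textbf{seeded biconvex hull} $\mathbb B_n$ is the intersection of all biconvex sets containing $T^0\cup\{Z_1,\dots,Z_n\}$.
\end{definition}

We only need the seed to lie inside $S$ and to fill a fixed fraction of most columns.

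\begin{lemma}\label{lem:seed}
Let $(S,f)\in\mathcal P_{a,b}(\M)$. There are a constant $\kappa=\kappa(q)>0$, a Borel set $G\subset I^p$ with $\int_{I^p\setminus G}\mu(S_x)\,dx\le C/\ell$, and an event $\Omega$ depending on $Z_1,\dots,Z_{n_1}$, such that $\PP(\Omega)\ge1-1/n$ and, on $\Omega$,
$$T^0\subset S\qquad\text{and}\qquad\mu(T^0_x)\ge\kappa\mu(S_x)>0\quad\text{for all }x\in G.$$
\end{lemma}

\begin{proof}
There are at most $n^C$ pieces, and each has volume at least $cC_3\log n/n$. Let $\Omega$ be the event that $P_{n_1}(B)\ge a\mu(B)/2$ holds for all pieces with $P(B)\ge a\mu(B)$, and for no piece with $P(B)\le a\mu(B)/4$. Chernoff's bounds give $\PP(\Omega)\ge1-1/n$ if $C_3$ is large. Assume that $\Omega$ occurs.

Take an accepted box and map it onto $I^d$ by an affine map in each block. The part of $S$ in the box becomes a biconvex set $S'$, which fills a fraction $\theta_B\ge a/(4b)$ of each piece $B$. By Lemma \ref{lem:round}, the average of $2\theta_B(1-\theta_B)$ over the pieces is at most $2d/m$. Therefore
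\begin{equation}\label{eq:full}
1-\mu(S')\le\frac{4bd}{am}<3^{-d}.
\end{equation}
Suppose that some $(x,y)\in\frac13I^d$ is not in $S'$. For $w\in[-1/3,1/3]^q$, at most one of the points $y\pm w$ lies in $S'_x$. So $\mu(I^q\setminus S'_x)\ge\frac12(2/3)^q\ge3^{-q}$. For each $y'\in I^q\setminus S'_x$, the same argument gives $\mu(I^p\setminus(S')^{y'})\ge3^{-p}$. This contradicts \eqref{eq:full}. Hence the central third of every accepted box lies in $S$, and $T^0\subset S$.

For $x\in Q$ consider the convex set $K(x)=\{y:Q^{(3)}\subset S^y\}\subset S_x$. If $y\in S_x\setminus K(x)$, then $x\in B(\partial S^y,2\sqrt p/\ell)$. By (F1), $\int\mu(S_x\setminus K(x))\,dx\le C/\ell$. Define
$$G=\big\{x:\mu(K(x))\ge\max(1/\ell,\ \mu(S_x)/2)\big\}.$$
Outside $G$ we have $\mu(S_x)\le2\mu(S_x\setminus K(x))+1/\ell$, which gives the integral bound. If $x\in G\cap Q$, then (F4) provides a box $Q^{(3)}\times E\subset S$ with $\mu(E)\ge c_0\mu(K(x))$. This box is accepted. So $\mu(T^0_x)\ge3^{-q}c_0\mu(S_x)/2$.
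\end{proof}

Once a column contains a convex set $T$, a sample point $y'$ in that column adds the whole cone $\co(T\cup\{y'\})$ to the hull. The next lemma shows that many points outside $T$ are likely to be covered by such a cone. Its error term is that of the wet part of a convex body in \citet{bar88}.

\begin{lemma}\label{lem:shadow}
Let $T\subset K\subset I^q$ be convex, with $\mu(T)\ge\kappa\mu(K)>0$, and put
$$\sigma_{T,K}(y)=\mu\big\{y'\in K:y\in\co(T\cup\{y'\})\big\}.$$
For every $t>0$ there is a convex set $W\subset K$ on which $\sigma_{T,K}\ge t$, and such that
$$\mu(K\setminus W)\le\rho\,\mu(K\setminus T)+Ct^{2/(q+1)}.$$
Here $\rho\in(0,1)$ and $C$ depend only on $q$ and $\kappa$.
\end{lemma}

\begin{proof}
We may replace $T$ and $K$ by their interiors. By (F3), after an affine map we have $B(0,1)\subset T\subset K\subset B(0,R)$, with $R=R(q,\kappa)$. This map multiplies volumes by some $\gamma\ge c$. Since $\gamma^{-1}(\gamma t)^{2/(q+1)}\le Ct^{2/(q+1)}$, it suffices to prove the assertion in the new position.

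Let $\phi\le\psi$ be the gauge functions of $K$ and $T$. The function $F=\phi+\psi$ is convex, positively homogeneous and $2$-Lipschitz. For $0<r\le1/2$, let $F_r(y)$ be the mean of $F$ over $B(y,r)$. Then $F_r$ is convex, $F_r\ge F$, and $F_r$ is non-decreasing in $r$. Define the convex sets
$$M=\{F<2\},\qquad W=\{F_r<2-r^2\}.$$
We have $T\subset M\subset K$ and $W\subset M$.

\textit{(i) The volume of $K\setminus M$.} The radial functions $r_T\le r_M\le r_K$ take values in $[1,R]$, and $r_M$ is the harmonic mean of the other two. Thus
$$r_M-r_T=\frac{r_T(r_K-r_T)}{r_K+r_T}\ge\frac{r_K-r_T}{2R}.$$
Polar coordinates give $\mu(M\setminus T)\ge\mu(K\setminus T)/(2R^q)$. So $\mu(K\setminus M)\le\rho\mu(K\setminus T)$, with $\rho=1-1/(2R^q)$.

\textit{(ii) The volume of $M\setminus W$.} On a segment parallel to $w$, the integral of $F(y+w)+F(y-w)-2F(y)$ reduces to two endpoint terms. By the Lipschitz bound, each of them is at most $2\|w\|^2$ in absolute value. Hence $\int_M(F_r-F)\,d\mu\le Cr^2$. Putting $\beta(u)=\mu\{F<u\le F_r\}$, we get $\int_1^{3/2}\beta(u)\,du\le Cr^2$. By homogeneity,
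$$u^{-q}\beta(u)=\mu\{F<1\le F_{r/u}\},$$
which is non-increasing in $u$. Therefore $\beta(2-r^2)\le Cr^2$. Homogeneity also gives $\mu\{2-r^2\le F<2\}\le Cr^2$. So $\mu(M\setminus W)\le Cr^2$.

\textit{(iii) The function $\sigma_{T,K}$ on $W$.} Fix $y\in W$ and put $\Gamma(w)=\phi(y+w)+\psi(y-w)$. The function
$$\Phi(w)=\tfrac12\big(\Gamma(w)+\Gamma(-w)\big)-F(y)=\tfrac12\big(F(y+w)+F(y-w)\big)-F(y)$$
is even, convex and non-negative, and $\Phi(0)=0$. Its mean over $B(0,r)$ is $\Delta=F_r(y)-F(y)$. By Markov's inequality, $\Phi\le2\Delta$ on at least half of this ball. As $\Phi(w/2)\le\Phi(w)/2$, we have $\Phi\le\Delta$ on a fraction at least $2^{-q-1}$ of it. For each such $w$, one of $\Gamma(w)$, $\Gamma(-w)$ is at most $F_r(y)$. Hence the set
$$A=\{y+w:\|w\|\le r,\ \Gamma(w)<2-r^2\}\setminus\{0\}$$
has measure at least $cr^q$. It lies in $B(0,R+1)$ and meets each ray from the origin in length at most $2r$. So the rays which meet $A$ fill a solid angle at least $cr^{q-1}$.

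Let $v=y+w\in A$, and let $y'$ be any point on the ray through $v$ with $1-r^2/3<\phi(y')<1$. Write $v=uy'$. Since $\phi(v)<2$, we have $u=\phi(v)/\phi(y')\le\phi(v)+r^2$, and therefore $\psi(y-w)<2-u$. It follows that $(y-w)/(2-u)\in T$ and
$$y=\frac u2\,y'+\Big(1-\frac u2\Big)\frac{y-w}{2-u}\in\co(T\cup\{y'\}).$$
These points $y'$ lie in $K$ and fill a volume at least $c_1r^{q+1}$.

If $t\le c_12^{-q-1}$, choose $r$ so that $c_1r^{q+1}=t$, and combine (i)--(iii). For larger $t$, the assertion holds with $W=\emptyset$ and a suitable $C$.
\end{proof}

\subsection{An algorithm, and the rate of the seeded hull}

Let $\Lambda=n^{-1}\Z^q\cap I^q$. The following algorithm takes convex hulls alternately in the rows indexed by $\Lambda$ and in the columns through the sample points.

\begin{itemize}
\item[] START: Compute $T^0$, and put $K_i=\co(T^0_{X_i}\cup\{Y_i\})$ for $i=1,\dots,n$.
\item[] ITERATION: Repeat the following two steps until no $K_i$ changes.
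\begin{itemize}
\item[I1.] For each $y\in\Lambda$, put $R_y=\co\{X_i:y\in K_i\}$.
\item[I2.] For each $i$, replace $K_i$ by $\co(K_i\cup\{y\in\Lambda:X_i\in R_y\})$.
\end{itemize}
\item[] OUTPUT: The set $\hat S_n$ with columns $(\hat S_n)_x=\co(T^0_x\cup\{y\in\Lambda:x\in R_y\})$.
\end{itemize}

There are polynomially many boxes. Every iteration but the last adds a point of $\Lambda$ to some $K_i$, so there are at most $n\,\#\Lambda+1$ iterations. The column $(\hat S_n)_x$ is a fixed polytope on each face of the arrangement of hyperplanes defining the sets $R_y$ and the cubes $Q$. Thus, for fixed $d,a,b$, the set $\hat S_n$ and its volume can be computed with a number of arithmetic operations polynomial in $n$.

\begin{theorem}\label{th:hull}
Let $k=2$ and $1\le p\le q$. For every $(S,f)\in\mathcal P_{a,b}(\M)$ we have $\hat S_n\subset\mathbb B_n\subset S$ with probability at least $1-1/n$, and
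$$\E\,d_\mu(\mathbb B_n,S)+\E\,d_\mu(\hat S_n,S)\le
\begin{cases}Cn^{-2/(d+2)}&\text{if }p<q,\\ C(\log n/n)^{2/(d+2)}&\text{if }p=q.\end{cases}$$
\end{theorem}

\begin{proof}
The hull $\mathbb B_n$ is the increasing union of the semialgebraic sets obtained by repeatedly taking convex hulls of rows and columns. In particular it is measurable, jointly with the sample, and it contains $\hat S_n$. On the event $\Omega$ of Lemma \ref{lem:seed}, the biconvex set $S$ contains the seed and, almost surely, the sample. So it contains $\mathbb B_n$. The complement of $\Omega$ contributes at most $1/n$ to each risk. We now condition on $Z_1,\dots,Z_{n_1}$, assume that $\Omega$ occurs, and bound $\E\mu(S\setminus\hat S_n)$.

Call a set $T$ \textit{admissible} if it is semialgebraic, has convex columns and satisfies $T^0\subset T\subset S$. Put $e(T)=\int_G\mu(S_x\setminus T_x)\,dx$. Given an admissible $T$ and a batch of $N$ fresh observations, define
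\begin{align*}
R'_y&=\co\big\{X_i:i\text{ in the batch},\ y\in\co(T_{X_i}\cup\{Y_i\})\big\},\qquad y\in\Lambda,\\
T'_x&=\co\big(T^0_x\cup\{y\in\Lambda:x\in R'_y\}\big).
\end{align*}
The set $T'$ is almost surely admissible. Moreover, $T\subset\hat S_n$ implies $T'\subset\hat S_n$. Indeed, when the algorithm stops, $K_i$ contains $(\hat S_n)_{X_i}$ and $Y_i$, and hence $R'_y\subset R_y$. We claim that
\begin{equation}\label{eq:contract}
\E\,e(T')\le\rho\,e(T)+CN^{-2/(d+2)}.
\end{equation}

Put $t=N^{-(q+1)/(d+2)}$ and $\eta=N^{-2/(d+2)}$, so that
$$t^{2/(q+1)}=(Nt)^{-2/(p+1)}=\eta.$$
Consider the Borel set $V=\{(x,y)\in S:\sigma_{T_x,S_x}(y)\ge t\}$.

\textit{Rows.} Fix $y\in\Lambda$ and a Borel set $A\subset V^y$. Each observation satisfies both $X_i\in A$ and $y\in\co(T_{X_i}\cup\{Y_i\})$ with probability at least $at\mu(A)$. Therefore
\begin{equation}\label{eq:miss}
\PP\{A\cap R'_y=\emptyset\}\le e^{-aNt\mu(A)}.
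\end{equation}
For $p\ge2$ we use the standard covering argument for convex hulls, as in \citet{bru17}. If $\mu(V^y\setminus R'_y)>\eta+u$, then some set $K^+$ in the list of (F2) contains $R'_y$ and has $\mu(V^y\setminus K^+)>u$. By \eqref{eq:miss}, this has probability at most $\exp(C\eta^{-(p-1)/2}-aNtu)$. For $p=1$, if $\mu(V^y\setminus R'_y)>2u$, then $R'_y$ misses either the leftmost or the rightmost part of $V^y$ of measure $u$. This has probability at most $2e^{-aNtu}$. In both cases, integration in $u$ gives
\begin{equation}\label{eq:row}
\E\,\mu(V^y\setminus R'_y)\le C\eta.
\end{equation}

\textit{Columns.} Let $\lambda$ give mass $n^{-q}$ to each point of $\Lambda$. By (F1), $|\lambda(K)-\mu(K)|\le C/n$ for every convex $K\subset I^q$. For $x\in G$, Lemma \ref{lem:shadow} applies to $T_x\subset S_x$ and provides a convex subset of $V_x$. Hence
$$\lambda(V_x)\ge\mu(S_x)-\rho\,\mu(S_x\setminus T_x)-C\eta-C/n.$$
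On the other hand, since $T'_x$ is convex,
$$\mu(T'_x)\ge\lambda(T'_x)-C/n\ge\lambda(V_x)-\lambda\{y\in V_x\cap\Lambda:x\notin R'_y\}-C/n.$$
Combine these inequalities and integrate over $x\in G$. As $1/n\le\eta$, we get
$$e(T')\le\rho\,e(T)+C\eta+\int\mu(V^y\setminus R'_y)\,d\lambda(y).$$
Together with \eqref{eq:row} this proves \eqref{eq:contract}.

Let $J=\lceil\log n/\log(1/\rho)\rceil$. Among the last $n-n_1$ observations choose disjoint batches of sizes $N_j=\lfloor n/(4j^2)\rfloor$, $j=1,\dots,J$. This is possible because $\sum_j1/(4j^2)<1/2$. Start from $T^0$ and apply the step $T\mapsto T'$ with the batches $j=J,J-1,\dots,1$, in this order. The resulting set $T^*$ lies in $\hat S_n$. By \eqref{eq:contract},
$$\E\,e(T^*)\le\rho^J+C\sum_{j=1}^J\rho^{j-1}(j^2/n)^{2/(d+2)}\le Cn^{-2/(d+2)}.$$
The columns outside $G$ contribute at most $C/\ell$. Therefore
$$\E\mu(S\setminus\hat S_n)\le Cn^{-2/(d+2)}+C(\log n/n)^{1/(p+1)}.$$
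Finally, $1/(p+1)\ge2/(d+2)$, with equality only if $p=q$.
\end{proof}

\subsection{The case of unknown axes}

\begin{theorem}\label{th:axes}
Theorem \ref{th:minimax} holds with $\M^*$ in place of $\M$. For $k=2$ there is a polynomial-time estimator which satisfies the risk bound of Theorem \ref{th:hull} uniformly over $\mathcal P_{a,b}(\M^*)$.
\end{theorem}

\begin{proof}
The lower bound holds because $S_\omega\in\M^*$. For the upper bounds, let $\tilde S$ be the estimator of Theorem \ref{th:minimax} or the output of the algorithm, constructed for the density bounds $a/2$ and $2b$ and for $n_1$ observations. We may assume that its values are subsets of $I^d$. Let $r$ be its maximal risk over $\mathcal P_{a/2,2b}(\M)$.

Take an $n^{-4}$-net $O_1,\dots,O_J$ of the orthogonal group, with $J\le n^C$. Form the candidates
$$A_j=O_j\tilde S(O_j^{-1}Z_1,\dots,O_j^{-1}Z_{n_1}),$$
and select one of them as in Lemma \ref{lem:select}, using the remaining observations. If $\tilde S$ is the output of the algorithm, all this takes polynomial time.

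Write $S=OS_1$, where $S_1\in\M$ and $S_1\subset B(0,1/2)$. Choose $j$ with $\|O_j-O\|\le n^{-4}$, and put $S'=O_jS_1$. By \eqref{eq:rot}, $d_\mu(S,S')\le Cn^{-2}$. Let $f'$ be the density proportional to $f\one_{S\cap S'}+a\one_{S'\setminus S}$. Then $\frac a2\one_{S'}\le f'\le2b\one_{S'}$ and $\|f-f'\|_1\le Cn^{-2}$. The laws of the sample under $f$ and $f'$ differ by at most $C/n$ in total variation. Hence $\E\,d_\mu(A_j,S)\le r+C/n$.

Apply Lemma \ref{lem:select} conditionally on the first $n_1$ observations. The selected set has risk at most $C(r+\log n/n)$. The second term is negligible, since $d+k\ge3$.
\end{proof}

\section{Examples and open questions}\label{sec:examples}

\subsection{A biconvex set which is not described by quadrants}

In $\R\times\R^2$ the analogue of a quadrant is a product $H_1\times H_2$ of an open half-line and an open half-plane. The set
$$S=\{(x,y_1,y_2)\in I^3:y_2\le xy_1\}$$
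is biconvex and has a Lipschitz boundary. Take a point with $|x|,|y_1|\le1/4$ and $0<y_2-xy_1<1/32$, and a product $H_1\times H_2$ containing it.

If $H_1\supset[x,1/2]$, the columns of $S$ over $H_1$ contain the points $(-1/2,-x/2)$, $(1/2,1/4)$ and $(y_1,xy_1)$. The point $(y_1,y_2)$ lies in their convex hull, so $H_2$ contains one of them. If $H_1\supset[-1/2,x]$, the same argument applies to $(-1/2,1/4)$, $(1/2,x/2)$ and $(y_1,xy_1)$. In both cases $H_1\times H_2$ meets $S$.

So removing all the quadrants disjoint from $S$ leaves a set which exceeds $S$ by a positive volume. The planar characterization of \citet{cho20} thus has no direct extension, whereas Theorem \ref{th:hull} applies to this set.

\subsection{The rates in dimension four}

\begin{center}
\begin{tabular}{lcc}
Block sizes&Entropy&Minimax risk\\ \hline
$(4)$&$\eps^{-3/2}$&$n^{-2/5}$\\
$(1,3)$ or $(2,2)$&$\eps^{-2}$&$n^{-1/3}$\\
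$(1,1,2)$&$\eps^{-5/2}$&$n^{-2/7}$\\
$(1,1,1,1)$&$\eps^{-3}\log(1/\eps)$&$n^{-1/4}$
\end{tabular}
\end{center}

Two computational questions remain open. When $p=q$, the logarithm in Theorem \ref{th:hull} comes from the seed alone, and we do not know whether a better seed removes it. For $k\ge3$, we do not know whether the minimax rate can be attained in polynomial time for all block sizes.

\begin{thebibliography}{99}

\bibitem[Aumann and Hart(1986)]{aum86} Aumann, R.J. and Hart, S. (1986). Bi-convexity and bi-martingales. \textit{Israel J. Math.} 54, 159--180.

\bibitem[B\'ar\'any and Larman(1988)]{bar88} B\'ar\'any, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. \textit{Mathematika} 35, 274--291.

\bibitem[Bronshtein(1976)]{bro76} Bronshtein, E.M. (1976). $\eps$-entropy of convex sets and functions. \textit{Siberian Math. J.} 17, 393--398.

\bibitem[Brunel(2017)]{bru17} Brunel, V.-E. (2017). Uniform deviation and moment inequalities for random polytopes with general densities in arbitrary convex bodies. arXiv:1704.01620.

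\bibitem[Cholaquidis and Cuevas(2020)]{cho20} Cholaquidis, A. and Cuevas, A. (2020). Set estimation under biconvexity restrictions. \textit{ESAIM Probab. Stat.} 24, 770--788. arXiv:1810.08057.

\bibitem[Dudley(1974)]{dud74} Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \textit{J. Approx. Theory} 10, 227--236.

\bibitem[Gorski et al.(2007)]{gor07} Gorski, J., Pfeuffer, F. and Klamroth, K. (2007). Biconvex sets and optimization with biconvex functions: a survey and extensions. \textit{Math. Methods Oper. Res.} 66, 373--407.

\bibitem[Harms and Yoshida(2020)]{har20} Harms, N. and Yoshida, Y. (2020). Downsampling for testing and learning in product distributions. arXiv:2007.07449.

\bibitem[Haussler(1995)]{hau95} Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \textit{J. Combin. Theory Ser. A} 69, 217--232.

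\bibitem[Holzman et al.(2026)]{hol26} Holzman, R., Moran, S. and Shlimovich, A. (2026). Uniform laws of large numbers in product spaces. arXiv:2603.24493.

\bibitem[Korostelev et al.(1995)]{kor95} Korostelev, A.P., Simar, L. and Tsybakov, A.B. (1995). Efficient estimation of monotone boundaries. \textit{Ann. Statist.} 23, 476--489.

\bibitem[Mammen and Tsybakov(1995)]{mam95} Mammen, E. and Tsybakov, A.B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. \textit{Ann. Statist.} 23, 502--524.

\bibitem[Ottmann et al.(1984)]{ott84} Ottmann, T., Soisalon-Soininen, E. and Wood, D. (1984). On the definition and computation of rectilinear convex hulls. \textit{Inform. Sci.} 33, 157--171.

\bibitem[Polonik(1995)]{pol95} Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. \textit{Ann. Statist.} 23, 855--881.

\bibitem[Tsybakov(2009)]{tsy09} Tsybakov, A.B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer, New York.

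\end{thebibliography}

\end{document}
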